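# Online ℓ₁-Dictionary Learning with an Adaptive Dictionary of Near-Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A text stream can be monitored for novelty by maintaining a non-negative dictionary and raising an alarm whenever a document has a large ℓ₁-reconstruction loss. Kasiviswanathan, Wang, Banerjee and Melville analyzed this approach for a dictionary of fixed size with given sparse codes, and asked for a dictionary whose size adapts to the stream. We construct one, with guarantees for the full non-convex objective. Suppose that some $k$ atoms reconstruct every document with loss at most $\zeta$. For any fixed $\epsilon>0$, our algorithm achieves loss $\zeta+\epsilon$ with $O(k\log^4k)$ atoms in expectation and raises $O(k\log^2k)$ alarms in total. It is not told $k$ and never modifies an atom. The bounds hold for adversarial streams and depend on neither the vocabulary nor the length of the stream. A polylogarithmic overhead is unavoidable: every algorithm that only appends atoms needs $k(\log k)^{1-o(1)}$ of them, even without noise. An alarm takes time quasi-polynomial in $k$, and polynomial when the codes have bounded sparsity. We also obtain a dictionary that both grows and shrinks competitively, and sublinear regret against the best dictionary with its own optimal codes.

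## 1 Introduction

A system that watches a stream for breaking news must tell a new subject from a new mixture of old subjects. Dictionary learning is well suited to this task. The old subjects are stored as the columns (*atoms*) of a non-negative matrix $A$, and a document $\mathbf p$ is declared novel when no non-negative combination $A\mathbf x$ is close to it. For text, closeness is naturally measured in the ℓ₁-norm.

Kasiviswanathan *et al.* [15] gave an online algorithm of this kind with $O(\sqrt T)$ regret. Their analysis has two restrictions. First, the competing dictionary must use nearly the same codes $\mathbf x$ as the algorithm, which makes the problem convex. Second, the number of atoms is fixed in advance, although a stream that contains novel documents keeps acquiring subjects. They left open the design of a dictionary whose size rises and falls automatically. A related question is how many alarms a stream about $k$ subjects should cause. The obvious adaptive rule, which turns each novel document into an atom, can raise $2^{\Omega(k)}$ (Section 3).

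We show that a nearly linear number of alarms and atoms suffices, with no assumption on the atoms, the codes or the order of arrival. Our main result (Theorem 4.6) is an update procedure that appends polylogarithmically many atoms per call on average. Over $n$ calls, *every* dictionary with $k$ atoms outperforms it by a fixed margin on only $O(k\log^2n)$ documents. There are three consequences.

1. Calling the procedure only on alarms gives the bounds stated in the abstract (Theorem 5.1).
2. If atoms cost something both to create and to keep, we match the best sequence of dictionaries in hindsight up to a polylogarithmic factor in cost and an additive slack in loss (Theorem 5.2). This answers the question of [15].
3. Calling the procedure on a random subsample gives sublinear regret against the best $k$-atom dictionary with optimal codes. It uses $k\,\mathrm{polylog}\,T$ atoms and quasi-polynomial time (Theorem 5.3).

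We also prove that an overhead of $(\log k)^{1-o(1)}$ in the number of atoms is necessary (Theorem 6.3).

The proof rests on a balance between two quantities. A document that mixes $s$ atoms gives only $1/s$ units of evidence for each. It also yields a linear separator, with margin of order $1/\sqrt s$, between those atoms and the current dictionary. Such a separator can cut off a total weight of only about $s$ from a pool of candidate atoms that has been sampled into the dictionary. The two factors of $s$ cancel, so dense mixtures are about as cheap to learn as single topics.

**Related Work.** Mairal *et al.* [17] proved convergence to stationary points for online dictionary learning with squared loss and i.i.d. data. Garg *et al.* [12] add and delete atoms online, without a bound against the optimal size. Provable recovery usually requires a generative model [21] or separability [3], and non-negative factorization with ℓ₁-loss is NP-hard already at rank one [22].

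Without such assumptions, Bhaskara and Tai [9] gave offline bicriteria algorithms for squared loss. Bhaskara and Lattanzi [7] used non-negativity to select nearly linearly many atoms under ℓ₁-loss, offline and from a given list. Append-only guarantees are known for facility location [18] and for linear subspaces [4, 8, 23]. In those problems a point uses one center or may use negative coefficients, and selecting data points is enough. Here the atoms must be synthesized.

We use several established ideas. Multiplicative weights with randomized rounding come from online covering [1, 13], and their combination with ε-nets from Brönnimann and Goodrich [10]. Indexing experts by the mistakes of an online learner is due to Ben-David *et al.* [6]. Our learner is a variant of Winnow [16] with a mixing step in the style of Herbster and Warmuth [14]. Lemma 4.5 adapts the double-sampling argument of Alon *et al.* [2] and uses the feature map of the histogram intersection kernel [5].

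## 2 Preliminaries

**Notation.** Vectors are indexed by a countable set $\mathcal W$ of words and have finite support, so the vocabulary may grow without bound. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $[r]_+=\max\{r,0\}$. A *document* is a vector $\mathbf p\ge\mathbf 0$ with $\|\mathbf p\|_1=1$. An *atom* is a vector $\mathbf a\ge\mathbf 0$ with $\|\mathbf a\|_1\le1$. A *dictionary* $A$ is a finite set of atoms, also viewed as a matrix, and $|A|$ is its size. Throughout, $\epsilon\in(0,1/2]$.

**Dictionary Learning Background.** Fix $\lambda\in[0,1)$ and put $\theta=(1+\lambda)/2$. As in [15], the loss is

$$\ell(\mathbf p,A)=\min_{\mathbf x\ge\mathbf 0}\ \|\mathbf p-A\mathbf x\|_1+\lambda\|\mathbf x\|_1 .$$

Since $\|\mathbf x\|_1\ge1-\|\mathbf p-A\mathbf x\|_1$, an optimal code satisfies

$$\ell(\mathbf p,A)\ge\lambda+(1-\lambda)\|\mathbf p-A\mathbf x\|_1. \tag{1}$$

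Thus the loss lies in $[\lambda,1]$, and it equals $\lambda$ when $\mathbf p$ is a convex combination of atoms. Scaling atoms up to unit norm cannot increase the loss. We therefore assume that competing dictionaries have unit-norm atoms.

Linear programming duality gives

$$\ell(\mathbf p,A)=\max\{\langle\mathbf g,\mathbf p\rangle:\|\mathbf g\|_\infty\le1,\ A^\top\mathbf g\le\lambda\mathbf 1\}.$$

For an optimal $\mathbf g$, put $\mathbf h=(\mathbf 1+\mathbf g)/2$ on the words occurring in $\mathbf p$ or $A$, and zero elsewhere. Then

$$\mathbf 0\le\mathbf h\le\mathbf 1,\qquad \ell(\mathbf p,A)=2\langle\mathbf h,\mathbf p\rangle-1,\qquad \langle\mathbf h,\mathbf a\rangle\le\theta\quad\text{for all }\mathbf a\in A. \tag{2}$$

We call $\mathbf h$ a *certificate* for $(\mathbf p,A)$.

**The Perceptron.** The perceptron reads vectors $\Psi_i$ in a Hilbert space with labels $\sigma_i=\pm1$. It predicts $+1$ exactly when $\langle v,\Psi_i\rangle>0$, where $v$ is the sum of $\sigma_{i'}\Psi_{i'}$ over its earlier mistakes. Novikoff's theorem [19] states that if $\|\Psi_i\|\le R$ and $\sigma_i\langle F,\Psi_i\rangle\ge\delta>0$ for all $i$, then it makes at most $R^2\|F\|^2/\delta^2$ mistakes.

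## 3 Novel Document Detection Using an Adaptive Dictionary

**Novel Document Detection Task.** Documents arrive one at a time. Each may depend on all earlier actions and coin tosses of the algorithm. We are given a tolerated loss $\zeta\in[\lambda,1)$. The algorithm raises an alarm when a document's loss exceeds $\zeta$ by more than a small slack. It must then extend the dictionary so that the document is reconstructed.

**Size of the Dictionary.** A stream has *complexity at most $k$* if, for every prefix, some dictionary with at most $k$ atoms has loss at most $\zeta$ on all documents of that prefix. Outliers need no separate treatment, since each increases the complexity by at most one. The algorithm does not know $k$.

**Past Documents as Atoms.** Nearest-neighbor detection [20] and sparsification by approximate linear dependence [11] represent the past by past data points. With non-negative codes this can be exponentially wasteful.

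Take a vocabulary of $k$ words, with $k$ divisible by 8. A random choice gives $2^{\Omega(k)}$ subsets of size $k/4$ whose pairwise intersections have size at most $k/8$. The uniform distributions on these subsets form a stream of complexity at most $k$, since the single words can serve as atoms. Given one of the documents, let $\mathbf g$ be $1$ on its support and $-1$ elsewhere. This vector is dual feasible for the dictionary of all the other documents, and it shows that the loss is $1$. Hence every document causes an alarm.

**Online Algorithm for Novel Document Detection.** Our detector uses the same thresholding rule as [15]. Its dictionary is maintained by the procedure GROW of the next section.

> **Algorithm 1: DETECT**
>
> **Input:** $\zeta$, $\epsilon$. The dictionary $A$ is initially empty.
>
> For each arriving document $\mathbf p$: if $\ell(\mathbf p,A)>\zeta+2\epsilon$, raise an alarm and call GROW$(\mathbf p)$.

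## 4 Online Learning of a Growing ℓ₁-Dictionary

In this section $t$ counts calls to GROW. We write $\mathbf p_t$ for the input to the $t$th call and $A_t$ for the dictionary just before it.

**Definition 4.1** (Growing Dictionary Problem). *At time $t$ the adversary reveals $\mathbf p_t$, and the algorithm then chooses $A_{t+1}\supseteq A_t$. The goal is to keep small both $|A_{n+1}|$ and, for every dictionary $A^\star$,*

$$R_\epsilon(n,A^\star)=\sum_{t=1}^n\big[\ell(\mathbf p_t,A_t)-\ell(\mathbf p_t,A^\star)-\epsilon\big]_+ .$$

Each dictionary is evaluated with its own optimal codes. Because of the positive part, doing well on one document cannot compensate for doing badly on another.

### 4.1 The Algorithm GROW

Put $\gamma=\epsilon/8$ and $\kappa=\gamma^2/4$. Let $S_1\le S_2\le\cdots$ be powers of two. Unless stated otherwise, $S_t$ is the power of two in $[t,2t)$. The *levels* at time $t$ are $s=1,2,4,\dots,S_t$. Define

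$$\nu_t=1+\log_2S_t,\qquad L_t=5\gamma^{-2}\ln(S_t/\kappa),$$

so that $\nu_t$ is the number of levels.

**Scores.** Let $\mathbf h_t$ be a certificate for $(\mathbf p_t,A_t)$. For real $s>0$ define

$$\phi_{t,s}(\mathbf a)=\langle\mathbf h_t,\ \mathbf a\wedge s\mathbf p_t\rangle .$$

This measures how useful $\mathbf a$ would be with coefficient $1/s$. It is concave in $\mathbf a$ and nondecreasing in $s$. By (2),

$$\phi_{t,s}(\mathbf a)\le\theta\quad\text{for all }\mathbf a\in A_t. \tag{3}$$

An atom *passes* level $s$ if $\phi_{t,s}(\mathbf a)>\theta+\gamma$. Let $u_t(\mathbf a)=1/s$ for the smallest level $s$ that $\mathbf a$ passes, and $u_t(\mathbf a)=0$ if it passes none. For the analysis, define $u_t^\star(\mathbf a)$ in the same way with $\theta+2\gamma$ in place of $\theta+\gamma$.

**Refinement.** Given an atom $\mathbf a$, a time $t$ and a level $s$, set

$$\mathbf b=\mathbf a+\kappa\mathbf p_t,\qquad g(w)=h_t(w)\,\mathbb 1[b(w)<s\,p_t(w)],\qquad b'(w)=b(w)\big(1+\gamma g(w)\big).$$

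The refined atom is $\mathrm{Ref}_{t,s}(\mathbf a)=\mathbf b'/\max\{1,\|\mathbf b'\|_1\}$.

**Candidates.** The algorithm keeps a pool of *candidates*. A candidate $c$ has an atom $\mathbf a_c$, a weight $y_c$ and a depth. Initially the pool holds only the *root*, with atom $\mathbf 0$, weight $1$ and depth $0$. To *raise $c$ by $\pi$* means to add $\pi$ to $y_c$, toss a fresh coin with success probability $\min\{1,\pi\}$, and append $\mathbf a_c$ to the dictionary on success.

> **Algorithm 2: GROW** (call number $t$, input $\mathbf p_t$)
>
> 1. Compute a certificate $\mathbf h_t$ for $(\mathbf p_t,A_t)$. Let $\mathcal C$ be the current pool.
> 2. Raise each $c\in\mathcal C$ by $u_t(\mathbf a_c)\,y_c$.
> 3. For each $c\in\mathcal C$ of depth at most $L_t-1$ and each level $s$, add a child with atom $\mathrm{Ref}_{t,s}(\mathbf a_c)$, weight $0$ and depth one greater. Raise the child by $y_c/(\nu_tt^2)$.
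> 4. Append $\mathbf p_t$ to the dictionary.

### 4.2 Analysis of GROW

**Proof Flow.** Lemma 4.2 bounds the excess loss on a document by a sum of scores of individual competing atoms. This removes the codes from the problem. Lemma 4.3 shows that one competing atom can be tracked with few refinements, whatever the vocabulary. Lemma 4.4 deduces that its total score is polylogarithmic. These three lemmas hold for every outcome of the coins. Lemma 4.5 bounds the expected size of the dictionary. All four hold for any nondecreasing sequence $S_t$ of powers of two.

**Lemma 4.2.** *Let $A^\star$ have unit-norm atoms $\mathbf a_1^\star,\dots,\mathbf a_k^\star$, and let $\mathbf x\ge\mathbf 0$ have at most $r$ nonzero entries. Then*

$$\ell(\mathbf p_t,A_t)\le\|\mathbf p_t-A^\star\mathbf x\|_1+\lambda\|\mathbf x\|_1+\epsilon+\frac r{S_t}+2\sum_{j=1}^ku_t^\star(\mathbf a_j^\star).$$

*Proof.* Write $\mathbf p=\mathbf p_t$, $\mathbf h=\mathbf h_t$ and $\mathbf q=A^\star\mathbf x$. The objective value of $\mathbf x$ is

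$$\Lambda=\|\mathbf p-\mathbf q\|_1+\lambda\|\mathbf x\|_1=1+2\theta\|\mathbf x\|_1-2\|\mathbf p\wedge\mathbf q\|_1 .$$

If $\Lambda>1$ there is nothing to prove. Otherwise $\theta\|\mathbf x\|_1\le1$, so $\|\mathbf x\|_1\le2$.

The map $z\mapsto\min\{p(w),z\}$ is subadditive on $z\ge0$. Hence

$$\|\mathbf p\wedge\mathbf q\|_1\le\langle\mathbf 1-\mathbf h,\mathbf p\rangle+\langle\mathbf h,\mathbf p\wedge\mathbf q\rangle\le1-\langle\mathbf h,\mathbf p\rangle+\sum_{j:x_j>0}x_j\,\phi_{t,1/x_j}(\mathbf a_j^\star).$$

Together with (2), this gives

$$\ell(\mathbf p,A_t)-\Lambda\le\sum_{j:x_j>0}2x_j\big(\phi_{t,1/x_j}(\mathbf a_j^\star)-\theta\big).$$

Since scores are at most $1$ and $\theta\ge1/2$, the $j$th term is at most $x_j$. The terms with $x_j<1/S_t$ therefore contribute at most $r/S_t$.

For any other $j$, let $s$ be the smallest level with $s\ge1/x_j$. Then $x_j\le2/s$. If $\phi_{t,s}(\mathbf a_j^\star)>\theta+2\gamma$, the term is at most $2/s\le2u_t^\star(\mathbf a_j^\star)$. If not, it is at most $4\gamma x_j$, and such terms sum to at most $8\gamma=\epsilon$. ∎

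**Lemma 4.3.** *Let $\mathbf a^\star$ be an atom. Let $\mathbf a_0=\mathbf 0$ and $\mathbf a_i=\mathrm{Ref}_{t_i,s_i}(\mathbf a_{i-1})$ for $i=1,\dots,L$, where all $s_i\le S_t$. Suppose that for every $i$,*

$$\phi_{t_i,s_i}(\mathbf a_{i-1})\le\theta+\gamma\qquad\text{and}\qquad\phi_{t_i,s_i}(\mathbf a^\star)>\theta+2\gamma .$$

*Then $L\le L_t$.*

*Proof.* We compare $\mathbf a_i$ with the part of $\mathbf a^\star$ that the documents have exposed. Put $\mathbf z_0=\mathbf 0$ and

$$\mathbf z_i=\mathbf z_{i-1}\vee(\mathbf a^\star\wedge s_i\mathbf p_{t_i}).$$

Then $\mathbf z_{i-1}\le\mathbf z_i\le\mathbf a^\star$ and $\phi_{t_i,s_i}(\mathbf z_i)=\phi_{t_i,s_i}(\mathbf a^\star)$. The potential is the generalized relative entropy

$$D(\mathbf z\|\mathbf a)=\sum_w\Big(z(w)\ln\frac{z(w)}{a(w)}-z(w)+a(w)\Big)\ge0,$$

with $D(\mathbf z_0\|\mathbf a_0)=0$. Let $\mathbf b,\mathbf g,\mathbf b'$ be the vectors in the $i$th refinement. We follow the potential through four changes.

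*Mixing.* Since $\mathbf b\ge\mathbf a_{i-1}$ and $\|\mathbf b\|_1=\|\mathbf a_{i-1}\|_1+\kappa$,

$$D(\mathbf z_{i-1}\|\mathbf b)\le D(\mathbf z_{i-1}\|\mathbf a_{i-1})+\kappa .$$

*Exposure.* Wherever $z_i(w)>z_{i-1}(w)$, we have $z_i(w)\le s_ip_{t_i}(w)\le(S_t/\kappa)\,b(w)$. The derivative of $D(\mathbf z\|\mathbf b)$ in $z(w)$ is $\ln(z(w)/b(w))$. Therefore

$$D(\mathbf z_i\|\mathbf b)\le D(\mathbf z_{i-1}\|\mathbf b)+\big(\|\mathbf z_i\|_1-\|\mathbf z_{i-1}\|_1\big)\ln(S_t/\kappa).$$

*Multiplicative update.* The vector $\mathbf g$ is a supergradient of $\phi_{t_i,s_i}$ at $\mathbf b$, and $\phi_{t_i,s_i}(\mathbf b)\le\theta+\gamma+\kappa$. Hence $\langle\mathbf g,\mathbf z_i-\mathbf b\rangle\ge\gamma-\kappa$. Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,

$$D(\mathbf z_i\|\mathbf b')-D(\mathbf z_i\|\mathbf b)\le-\gamma\langle\mathbf g,\mathbf z_i-\mathbf b\rangle+\gamma^2/2\le-\gamma^2/2+\gamma\kappa .$$

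*Normalization.* If $B=\|\mathbf b'\|_1>1$, dividing by $B$ changes the potential by $\|\mathbf z_i\|_1\ln B+1-B\le0$.

We have $-\gamma^2/2+(1+\gamma)\kappa\le-\gamma^2/5$. Summing over $i$ and using $\|\mathbf z_L\|_1\le1$ gives

$$0\le D(\mathbf z_L\|\mathbf a_L)\le\ln(S_t/\kappa)-L\gamma^2/5,$$

which is the claim. ∎

**Lemma 4.4.** *For every atom $\mathbf a^\star$ and every $n$,*

$$\sum_{t=1}^nu_t^\star(\mathbf a^\star)\le2L_n\log_2(2\nu_nn^2).$$

*Proof.* We first show that all weights are at most $2n$ after $n$ calls. If $u_t(\mathbf a_c)>0$, then $c$ is not the root, and $\mathbf a_c\notin A_t$ by (3). Each of its fewer than $t$ earlier raises was therefore smaller than $1$. So its weight after Step 2 is below $2t$. A new child's weight is at most its parent's, and the claim follows by induction.

Now move a pointer through the pool, starting at the root. Consider a time $t$ with $u_t^\star(\mathbf a^\star)=1/s>0$, and let the pointer be at $c$.

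- If $\mathbf a_c$ passes level $s$, the pointer stays. Step 2 multiplies $y_c$ by at least $1+1/s\ge2^{1/s}$.
- Otherwise, the pointer moves to the child with atom $\mathrm{Ref}_{t,s}(\mathbf a_c)$. Lemma 4.3, applied to all moves including this one, shows that the new depth is at most $L_t$. So this child is indeed created. The weight under the pointer drops by a factor of at most $\nu_nn^2$.

At all other times the pointer stays and its weight does not decrease.

Let $\Sigma$ be the sum of $u_t^\star(\mathbf a^\star)$ over times of the first kind. There are at most $L_n$ moves, so $2^\Sigma(\nu_nn^2)^{-L_n}\le2n$. Each move contributes at most $1$ to the sum in the lemma. The total is therefore at most $\log_2(2n)+L_n\log_2(2\nu_nn^2)$. ∎

**Lemma 4.5.** *For any adaptive adversary,*

$$\mathbb E|A_{n+1}|=O\big(n\,\nu_n\,\epsilon^{-2}\log(n\nu_n/\epsilon)\big).$$

*Proof.* Let $Y_t$ be the total weight before call $t$, and let $\bar Y_t=\mathbb EY_t$. Let $V_{t,s}$ be the set of candidates in the pool at that time that pass level $s$. The main step is to show, for the weights before call $t$, that

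$$\mathbb E\sum_{c\in V_{t,s}}y_c\le50\,s\,\gamma^{-2}\log_2(6\bar Y_t). \tag{4}$$

*Ghost coins.* Alongside each coin of the algorithm, toss an independent *ghost* coin with the same success probability. Neither the algorithm nor the adversary sees the ghosts.

By (3), all real coins tossed before call $t$ for members of $V_{t,s}$ have failed. Their raises were thus smaller than $1$, and their success probabilities add up to $\sum_{c\in V_{t,s}}y_c$. Let $Z$ be the number of successful ghosts among these tosses. Conditioning on the documents and the real coins shows that $\mathbb EZ$ equals the left side of (4).

Call a toss *discordant* if exactly one of its two coins succeeds. Number the discordant tosses before call $t$ as $1,\dots,H$. Let $\mathbf a_i$ be the atom involved in the $i$th of them. Put $\sigma_i=+1$ if its ghost succeeded and $\sigma_i=-1$ otherwise. Given the past, and given that a toss is discordant, its sign is uniform. The raises sum to $Y_t-1$, so $\mathbb E(H+1)\le2\bar Y_t$.

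*A separator with a margin.* In the Hilbert space $L_2(\mathcal W\times[0,\infty))\oplus\mathbb R$, define

$$\Psi(\mathbf a)=\big(\mathbb 1[z\le a(w)],\ 1\big),\qquad F=\big(h_t(w)\,\mathbb 1[z\le s\,p_t(w)],\ -\theta-\gamma/2\big).$$

Then $\|\Psi(\mathbf a)\|^2\le2$, $\|F\|^2\le3s$, and

$$\langle F,\Psi(\mathbf a)\rangle=\phi_{t,s}(\mathbf a)-\theta-\gamma/2 .$$

This is at most $-\gamma/2$ whenever $\sigma_i=-1$ and $\mathbf a=\mathbf a_i$, because then $\mathbf a_i\in A_t$. It is at least $\gamma/2$ for the $Z$ tosses counted above, all of which have $\sigma_i=+1$. Run the perceptron on the subsequence formed by these two kinds of tosses. Its set $I^\star$ of mistakes satisfies $|I^\star|\le24s/\gamma^2$.

*A family of gamblers.* For every fixed finite set $I$ of positive integers, consider a gambler with initial wealth $1$. At the $i$th discordant toss she stakes everything on $\sigma_i=+1$ if

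$$i\notin I\qquad\text{and}\qquad\Big\langle\sum_{i'\in I,\ i'<i}\sigma_{i'}\Psi(\mathbf a_{i'}),\ \Psi(\mathbf a_i)\Big\rangle>0 .$$

Otherwise she does not bet. The bets are fair and the number of tosses before call $t$ is bounded, so her final wealth $W_I$ has mean $1$. Thus

$$W=\sum_IW_I\prod_{i\in I}\frac1{4i^2}\qquad\text{satisfies}\qquad\mathbb EW=\prod_{i\ge1}\Big(1+\frac1{4i^2}\Big)<2 .$$

The gambler indexed by $I^\star$ reproduces the perceptron's predictions and sits out its mistakes. She never loses, and she wins at least $Z-|I^\star|$ times. Hence

$$Z\le\log_2W+\frac{24s}{\gamma^2}\log_2\big(8(H+1)^2\big).$$

Jensen's inequality gives $\mathbb EZ\le1+24s\gamma^{-2}\log_2(32\bar Y_t^2)$, which implies (4).

*Summing up.* Step 2 adds weight at most $\sum_s\frac1s\sum_{c\in V_{t,s}}y_c$. Step 3 multiplies the total weight by at most $1+t^{-2}$. By (4),

$$\bar Y_{t+1}\le(1+t^{-2})\big(\bar Y_t+50\,\nu_t\gamma^{-2}\log_2(6\bar Y_t)\big).$$

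The $\bar Y_t$ are finite and nondecreasing, and $\prod_t(1+t^{-2})<4$. It follows that

$$\bar Y_{n+1}\le4+200\,n\nu_n\gamma^{-2}\log_2(6\bar Y_{n+1}),$$

and so $\bar Y_{n+1}=O(n\nu_n\epsilon^{-2}\log(n\nu_n/\epsilon))$. Finally, $\mathbb E|A_{n+1}|\le n+\bar Y_{n+1}$. ∎

**Theorem 4.6.** *Against any adaptive adversary, GROW has the following properties for every $n$.*

*(i) With probability one, for all $k$ and all dictionaries $A^\star$ with $k$ atoms,*

$$R_\epsilon(n,A^\star)=O\big(k\,\epsilon^{-2}\log^2(n/\epsilon)\big).$$

*(ii) $\mathbb E|A_{n+1}|=O\big(n\,\epsilon^{-2}\log^2(n/\epsilon)\big)$.*

*The implied constants are absolute.*

*Proof.* Apply Lemma 4.2 to an optimal code, with $r=k$ and $S_t\ge t$. Summing over $t$ and using Lemma 4.4 gives

$$R_\epsilon(n,A^\star)\le k(1+\ln n)+4kL_n\log_2(2\nu_nn^2).$$

Since $L_n=O(\epsilon^{-2}\log(n/\epsilon))$ and $\nu_n=O(\log 2n)$, this proves (i). Part (ii) is Lemma 4.5. ∎

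**Running Time.** After call $t$, each candidate is determined by a list of at most $L_t$ pairs (time, level). So there are at most $(1+t\nu_t)^{L_t}$ candidates. If $m$ words have been seen, the call solves one linear program and performs $O(\nu_tm)$ arithmetic operations per candidate. For the default $S_t$, this is $m\exp(O(\epsilon^{-2}\log^2(t/\epsilon)))$ operations.

## 5 Guarantees for Novel Document Detection

### 5.1 Alarms and Dictionary Size

**Theorem 5.1.** *After each arrival, the dictionary of DETECT has loss at most $\zeta+2\epsilon$ on every document seen so far. On any finite or infinite stream of complexity at most $k$:*

*(i) the number of alarms is $O(k\,\epsilon^{-3}\log^2(k/\epsilon))$, with probability one;*

*(ii) the expected number of atoms is $O(k\,\epsilon^{-5}\log^4(k/\epsilon))$;*

*(iii) each document costs one linear program, and each alarm costs $m\exp(O(\epsilon^{-2}\log^2(k/\epsilon)))$ further operations.*

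*Suppose in addition that the competing dictionaries attain loss $\zeta$ with codes having at most $r$ nonzero entries. Take every $S_t$ to be the power of two in $[2r/\epsilon,4r/\epsilon)$. For fixed $r$ and $\epsilon$, there are then $O(k\log 2k)$ alarms and $O(k\log^22k)$ atoms in expectation, and an alarm costs $m\cdot\mathrm{poly}(k)$ operations.*

*Proof.* A document either has loss at most $\zeta+2\epsilon$ on arrival or is appended as an atom. Appending atoms never increases a loss. This proves the first statement.

Suppose a prefix causes $n$ alarms, and let $A^\star$ witness its complexity. Each alarm contributes more than $\epsilon$ to $R_\epsilon(n,A^\star)$. Theorem 4.6(i) gives $n=O(k\epsilon^{-3}\log^2(n/\epsilon))$. Hence $n\le n_0$ for a deterministic $n_0=O(k\epsilon^{-3}\log^2(k/\epsilon))$.

The documents that cause alarms form an adaptively chosen input to GROW. Extend it arbitrarily to $n_0$ calls, which can only enlarge the dictionary. Theorem 4.6(ii) now gives (ii), and the running time bound gives (iii).

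In the sparse case $r/S_t\le\epsilon/2$. By Lemma 4.2, every alarm has $\sum_ju_t^\star(\mathbf a_j^\star)>\epsilon/4$. Here $L_t$ and $\nu_t$ are constants, so Lemma 4.4 gives $n=O(k\log 2n)$, that is, $n=O(k\log 2k)$. Lemma 4.5 bounds the size, and the pool has polynomially many candidates. ∎

**Remark.** Since DETECT does not use $k$, the theorem applies separately to each prefix of a fixed stream. At all times the dictionary is at least as large as the smallest one achieving loss $\zeta+2\epsilon$. Its expected size is at most a polylogarithmic factor larger than that of the smallest one achieving loss $\zeta$.

### 5.2 A Dictionary That Grows and Shrinks

To reward the removal of obsolete atoms, charge $1$ for inserting an atom and $1/\tau$ for each step that it is kept, where $\tau$ is a positive integer. A sequence of dictionaries $B_1,\dots,B_T$, with $B_0=\emptyset$, then has

$$\mathrm{cost}(B)=\sum_{t=1}^T\Big(|B_t\setminus B_{t-1}|+\frac{|B_t|}{\tau}\Big).$$

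In the rest of this section, $t$ indexes the whole stream.

**Theorem 5.2.** *Fix a stream. Restart DETECT every $\tau$ documents, and let $B_t$ be its dictionary after processing $\mathbf p_t$. Then $\ell(\mathbf p_t,B_t)\le\zeta+2\epsilon$ for all $t$. For every sequence $B^\star$ with $\ell(\mathbf p_t,B_t^\star)\le\zeta$ for all $t$,*

$$\mathbb E\,\mathrm{cost}(B)=O\big(\epsilon^{-5}\log^4(\tau/\epsilon)\big)\cdot\mathrm{cost}(B^\star).$$

*Proof.* Let $k_e$ be the complexity of the $e$th block of documents. Then $k_e\le\tau$, since the documents themselves can serve as atoms. Our cost in a block is at most twice the final size of the dictionary. By Theorem 5.1, its expectation is $O(k_e\epsilon^{-5}\log^4(\tau/\epsilon))$.

Let $C_e$ be the cost of $B^\star$ in block $e$, with $C_0=0$. The size of $B^\star$ at the end of block $e-1$ is at most its average size in that block plus its insertions in that block, which together equal $C_{e-1}$. So $B^\star$ uses at most $C_{e-1}+C_e$ distinct atoms in block $e$. Hence $\sum_ek_e\le2\,\mathrm{cost}(B^\star)$. ∎

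### 5.3 Regret with Optimal Codes

The next result needs no threshold $\zeta$ and no condition on the codes.

**Theorem 5.3.** *Fix a stream of $T$ documents and an integer $k$. After incurring the loss on a document, pass it to GROW independently with probability $\rho=\min\{1,\ k\epsilon^{-3}\log^2(T/\epsilon)/T\}$. Let $A_t$ be the dictionary when $\mathbf p_t$ arrives. Then*

$$\mathbb E\sum_{t=1}^T\ell(\mathbf p_t,A_t)-\inf_{|A^\star|\le k}\sum_{t=1}^T\ell(\mathbf p_t,A^\star)=O\big(\epsilon T+k\epsilon^{-2}\log^2(T/\epsilon)\big),$$

*and the expected number of atoms is $O(k\epsilon^{-5}\log^4(T/\epsilon))$.*

*Proof.* Fix $A^\star$ and put $\delta_t=[\ell(\mathbf p_t,A_t)-\ell(\mathbf p_t,A^\star)-\epsilon]_+$. The decision to pass $\mathbf p_t$ is independent of $\delta_t$. By Theorem 4.6(i),

$$\rho\ \mathbb E\sum_t\delta_t=\mathbb E\sum_{t\text{ passed}}\delta_t=O\big(k\epsilon^{-2}\log^2(T/\epsilon)\big).$$

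The regret against $A^\star$ is at most $\epsilon T+\sum_t\delta_t$, which gives the first bound. For the second, condition on the set of passed documents and apply Theorem 4.6(ii). That set has expected size $\rho T$. ∎

For example, $\epsilon=1/\log T$ gives regret $O(T/\log T+k\log^4T)$ with $O(k\log^9T)$ atoms, in quasi-polynomial time.

## 6 A Lower Bound on the Size of the Dictionary

We now show that the overhead in Theorem 5.1 cannot be made constant. The stream consists of many phases of equal length. In hindsight, one atom can serve a document from every phase. An atom chosen online serves only a constant number of documents in expectation.

**The Stream.** Let $j\ge2$, $d=j2^j$ and $M=\binom dj$. List the subsets of $[d]$ of size $d-j$ as $J_1,\dots,J_M$, and put $G=(\mathbb Z/M\mathbb Z)^M$. The words are all functions $w:[d]\times G\to[16]$.

For $J\subseteq[d]$, $z\in G^J$ and $\alpha\in[16]^J$, let $\mathbf p_{z,\alpha}$ be the uniform distribution on the words that satisfy the *conditions*

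$$w(i,z_i)=\alpha_i\qquad(i\in J).$$

Let $\mathcal P_e$ be the set of these documents with $J=J_e$, and define

$$\chi_e(z)=\sum_{i\in J_e}z_i(e)\in\mathbb Z/M\mathbb Z .$$

Draw $b_1,\dots,b_M\in\mathbb Z/M\mathbb Z$ independently and uniformly. Phase $e$ presents all $\mathbf p_{z,\alpha}\in\mathcal P_e$ with $\chi_e(z)=b_e$. Each phase has $N=(16|G|)^{d-j}/M$ documents.

**Lemma 6.1.** *For every choice of $b_1,\dots,b_M$, all presented documents are convex combinations of a single set of at most $N(16^j\ln M+1)$ unit-norm atoms.*

*Proof.* Call $z\in G^d$ *feasible* if $\chi_e(z)=b_e$ for all $e$. Different equations involve different entries of the $z_i$, so there are $|G|^d/M^M$ feasible tuples.

Consider a partial tuple presented in phase $e$. For each $e'\ne e$, the set $J_{e'}\setminus J_e$ is nonempty, so equation $e'$ involves a free entry. The partial tuple therefore has exactly $X=|G|^j/M^{M-1}\ge M$ feasible extensions.

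Select each feasible $z$ independently with probability $(\ln M)/X$, and take all $16^d$ vectors $\mathbf p_{z,\alpha}$ as atoms. The expected number of these atoms is $16^jN\ln M$. A presented document with a selected extension is the average of $16^j$ of them. A document has no selected extension with probability at most $1/M$, and in that case we add it as an atom. This adds at most $N$ atoms in expectation. Some outcome is no larger than the mean. ∎

For a unit-norm atom $\mathbf a$, define the largest coefficient with which it fits under $\mathbf p$:

$$\mu(\mathbf a,\mathbf p)=\sup\{x>0:\ \|\mathbf a\wedge(\mathbf p/x)\|_1\ge7/8\},$$

with value $0$ if the set is empty.

**Lemma 6.2.** *Let all atoms have unit norm.*

*(i) If $\|\mathbf p-A\mathbf x\|_1\le1/20$ for some $\mathbf x\ge\mathbf 0$, then $\sum_{\mathbf a\in A}\mu(\mathbf a,\mathbf p)\ge1/2$.*

*(ii) For every atom $\mathbf a$ and every $e$, we have $\sum_{\mathbf p\in\mathcal P_e}\mu(\mathbf a,\mathbf p)\le2$.*

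*Proof.* (i) By non-negativity,

$$\sum_{\mathbf a\in A}\big\|[x_{\mathbf a}\mathbf a-\mathbf p]_+\big\|_1\le\big\|[A\mathbf x-\mathbf p]_+\big\|_1\le1/20 .$$

If $x_{\mathbf a}>\mu(\mathbf a,\mathbf p)$, the corresponding term exceeds $x_{\mathbf a}/8$. Such coefficients therefore sum to at most $8/20$. All coefficients sum to at least $19/20$, so the remaining ones sum to more than $1/2$.

(ii) View $\mathbf a$ as a distribution on words. Let $\mathcal F=\{\mathbf p\in\mathcal P_e:\mu(\mathbf a,\mathbf p)>0\}$, and assume it is nonempty. Every condition of a member of $\mathcal F$ holds with probability at least $7/8$ under $\mathbf a$. Consequently, two different such conditions concern different arguments of $w$.

Let $d-j+f$ be the number of different conditions that occur in $\mathcal F$, and fix $\mathbf p\in\mathcal F$. Exactly $f$ of them are not conditions of $\mathbf p$. A member of $\mathcal F$ is determined by which of these $f$ it uses, since it agrees with $\mathbf p$ at its other indices. Hence $|\mathcal F|\le2^f$.

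Let $E$ be the event that at least half of these $f$ conditions hold. Markov's inequality gives $\mathbf a(E)\ge3/4$. Under $\mathbf p$ the conditions are independent and each has probability $1/16$, so $\mathbf p(E)\le2^f16^{-f/2}=2^{-f}$. For every $x>0$,

$$\|\mathbf a\wedge(\mathbf p/x)\|_1\le\frac14+\frac{2^{-f}}x .$$

Thus $\mu(\mathbf a,\mathbf p)\le\frac85\,2^{-f}$. Summing over $\mathcal F$ proves the claim. ∎

**Theorem 6.3.** *Consider any randomized algorithm that only appends atoms and that, after processing each document, has loss at most $\lambda+(1-\lambda)/20$ on it. For infinitely many $k$ there is a fixed stream, consisting of convex combinations of $k$ unit-norm atoms, on which the algorithm uses at least*

$$k(\log k)^{1-o(1)}$$

*atoms in expectation. This holds even if the algorithm knows $k$ and the vocabulary and has unlimited time.*

*Proof.* Use the random stream above, and let $k=\lceil N(16^j\ln M+1)\rceil$. Discard any zero atoms of the algorithm and scale the others to unit norm. Charge $\mu(\mathbf a,\mathbf p)$ to the atom $\mathbf a$ whenever it is in the dictionary just after $\mathbf p$ is processed. By (1) and Lemma 6.2(i), the total charge is at least $MN/2$.

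Consider an atom appended in phase $e$, counting initial atoms in phase 1. By Lemma 6.2(ii), it is charged at most $2$ in that phase. For $e'>e$, the value $b_{e'}$ is independent of the history up to the end of phase $e$. So each member of $\mathcal P_{e'}$ is presented with conditional probability $1/M$, and the expected charge in phase $e'$ is at most $2/M$. The atom's expected total charge is thus at most $4$.

It follows that the expected number of atoms is at least $MN/8$, and the same holds for some fixed $b_1,\dots,b_M$. By Lemma 6.1, that stream is generated by $k$ atoms.

It remains to compare the parameters. We have $2^{j^2}\le M\le2^{j^2+2j}$, so

$$\frac{MN}{8k}\ge\frac{M}{8(16^j\ln M+2)}\ge2^{j^2-O(j)},\qquad\log k=O(dM\log M)\le2^{j^2+O(j)} .$$

The overhead is therefore at least $(\log k)^{1-O(1/j)}$. Let $j\to\infty$. ∎

## 7 Conclusion

A non-negative ℓ₁-dictionary can be learned online without knowing its size, without assumptions on the codes, and without revising any atom. For a sufficiently small fixed slack in the loss, the optimal overhead in the number of atoms lies between $(\log k)^{1-o(1)}$ and $O(\log^4k)$. The number of alarms is nearly linear in $k$, however long the stream and however large its vocabulary.

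Several questions remain. We have not determined the exact power of the logarithm or the best dependence on $\epsilon$. For dense codes the pool of candidates is quasi-polynomial, and even for sparse codes it is too large for practical use. Finally, our guarantees limit the number of alarms and ensure that every unflagged document is explained by a small dictionary built from the past. They do not ensure that the first document on each human-labeled topic is flagged, which would require an assumption that separates the topics.
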